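# An Optimal Matrix-Free Preconditioner for Box-Constrained Elliptic Optimal Control Problems with Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the semismooth Newton systems of a box-constrained elliptic control problem discretized by stochastic Galerkin finite elements. Li, Onwunta and Wang proved a uniform spectral bound for a preconditioner whose application requires a dense solve on the free set. We obtain a spectral bound with the same uniformity for a preconditioner that requires no linear solve. The bound is independent of the mesh size $h$, the stochastic space, the regularization parameter $\gamma$ and the active set. It holds on quasi-uniform meshes in dimension $d\le3$, for a merely measurable mean coefficient. With $\ell=\max\{h,\gamma^{1/4}\}$, one application uses of the order of $\gamma^{-1/2}$, $\gamma^{-1/2}\log(e/\ell)$ or $\gamma^{-1/2}/\ell$ scalar polynomial chaos transforms for $d=1,2,3$, respectively. We also prove that these counts are optimal, including the logarithm, in a class of linear schemes in which exact deterministic solves at all quadrature points are free.

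## 1. Introduction

Semismooth Newton methods reduce an elliptic control problem with pointwise control bounds to a sequence of linear systems. Each system contains a fourth-order elliptic part and a zeroth-order term of size $\gamma^{-1}$, supported on the current free set. That set may be very irregular, and it changes at every step.

Without bounds, preconditioners robust in $h$ and $\gamma$ are well known [17]. With bounds, preconditioners that incorporate the active set are analyzed in [19, 22], but their general estimates are not uniform in $\gamma$. The multigrid estimates of [7] need a mesh that is fine relative to $\gamma$. The recent bounds of Haaf and Herzog [10] are uniform in the mesh and the iterate, but depend on $\gamma$.

A stochastic Galerkin (SG) discretization adds a second difficulty. The free set varies with the random parameter, so it couples all polynomial modes and destroys the Kronecker structure used in [4, 14]. The closest work is that of Li, Onwunta and Wang [15]. Their preconditioner $P_W$ replaces the diffusion coefficient by its mean and keeps the active-set term. Their main result [15, Section 5.2] bounds the preconditioned spectrum independently of $h$, the stochastic space, $\gamma$ and the active set, for bilinear elements on a uniformly meshed square.

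However, $P_W$ is inverted by the Woodbury formula, with a dense matrix whose order is the number of free control values. The experiments in [15] therefore use a Kronecker approximation $P_k$, which the theorem does not cover. Its mean iteration count grows from $6.29$ at $\gamma=10^{-3}$ to $44.81$ at $\gamma=10^{-6}$.

In this paper we determine the cost of a uniform bound. The basic operation of a matrix-free SG method is the transform of one scalar random variable between polynomial coefficients and quadrature values. A product with the Newton matrix takes about $h^{-d}$ such transforms. Put

$$
\ell=\max\{h,\gamma^{1/4}\},\qquad
\Phi(h,\gamma)=\gamma^{-1/2}\cdot\begin{cases}1,&d=1,\\ \log(e/\ell),&d=2,\\ 1/\ell,&d=3.\end{cases}\tag{1.1}
$$

We construct a preconditioner $P_*$ that is as uniform as $P_W$ and uses $O(\Phi)$ transforms (Theorem 4.2). Its setup at each Newton step is nearly linear in the number of control values. We then show that every *sample-wise scheme* with a uniformly bounded condition number needs a number of transforms of order $\Phi$ (Theorem 5.3 and Corollary 5.4). This class allows arbitrary spatial linear algebra at no charge, so better deterministic solvers cannot lower the count. For $d=2$, a uniform preconditioner in this class with $O(h^{-2})$ transforms exists precisely when $\gamma\gtrsim h^4\log^2(e/h)$. For $d=3$ the threshold is $\gamma\gtrsim h^4$, which is also the optimal choice of regularization in [13].

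Several ingredients have earlier sources. Our frame combines polynomial finite range decompositions [3] with the sampling of spectrally localized functions [12, 18], and we use it as a generating system in the sense of [9]. Our recursion is based on the scaled Newton–Schulz iteration [16] and is related to algebraic multilevel iterations [2] and local time stepping [6]. Visiting a block at a rate proportional to the square root of its smoothness constant is known from randomized coordinate descent [1]. The new device in the upper bound is a matrix-valued damping, which attains these rates deterministically with no loss in the number of levels. Matrix-vector lower bounds for a single linear system are studied in [5]. Our lower bound must add the costs of all spatial modes, and for this we use a matrix form of Fejér's inequality.

Section 2 states the problem and the cost model. Section 3 treats the mean-based reference operator. Section 4 constructs $P_*$, Section 5 proves its optimality, and Section 6 concludes.

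## 2. Problem formulation and cost model

### 2.1. The optimal control problem and its Newton systems

Let $\mathcal D\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz polytope, and let $\xi$ be a random vector. The problem is to minimize

$$
\tfrac12\mathbb E\|y-y_d\|_{L^2(\mathcal D)}^2+\tfrac\gamma2\mathbb E\|u\|_{L^2(\mathcal D)}^2
$$

subject to $-\nabla\cdot(\kappa(x,\xi)\nabla y)=u$, $y|_{\partial\mathcal D}=0$ and $a\le u\le b$.

We use linear or multilinear elements on a conforming, shape-regular, quasi-uniform mesh of simplices or parallelepipeds, with maximal diameter $h\le1$. Let $\phi_1,\dots,\phi_{n_h}$, $n_h\ge1$, be the interior nodal basis. Let $M$ and $M_L$ be the consistent and lumped mass matrices.

Let $\psi=(\psi_1,\dots,\psi_{n_P})^\top$ be an orthonormal basis of the polynomials in $\xi$ of degree at most $P$. Let $(\xi_k,w_k)_{k=1}^{n_q}$ be a positive quadrature rule, and put $V_\xi=(\psi_j(\xi_k))_{k,j}$ and $W_\xi=\operatorname{diag}(w_k)$. As in [15, Section 6], we assume

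$$
V_\xi^\top W_\xi V_\xi=I.\tag{2.1}
$$

There are $N=n_Pn_h$ adjoint unknowns and $m=n_qn_h$ control values.

Put $\kappa_0=\mathbb E\kappa$ and $A(x)=\mathbb E[\kappa(x,\cdot)\psi\psi^\top]/\kappa_0(x)$. We identify $v\in\mathbb R^N$ with the function $\sum_iv_i\phi_i$, where $v_i\in\mathbb R^{n_P}$. The SG stiffness matrix $\mathcal K$ and its mean part $\overline{\mathcal K}=I\otimes K_0$ are defined by

$$
w^\top\mathcal Kv=\int_{\mathcal D}\kappa_0\,(A\nabla v):\nabla w,\qquad
w^\top\overline{\mathcal K}v=\int_{\mathcal D}\kappa_0\,\nabla v:\nabla w.\tag{2.2}
$$

With $\mathcal M=I\otimes M$, the Newton matrix and the preconditioner of [15] are

$$
J=H+\gamma^{-1}C_D,\qquad P_W=H_0+\gamma^{-1}C_D,
$$

where

$$
H=\mathcal K\mathcal M^{-1}\mathcal K,\qquad H_0=I\otimes K_0M^{-1}K_0,\qquad
C_D=\sum_{k=1}^{n_q}w_k\,\psi(\xi_k)\psi(\xi_k)^\top\otimes M_LD_k.
$$

The mask $D_k$ is a diagonal zero-one matrix. At an adjoint iterate $p$, it marks the nodes $x_i$ with $a<p(x_i,\xi_k)/\gamma<b$. We allow arbitrary masks.

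**Assumption 2.1.** There are constants $0<\nu_-\le\nu_+$, $0<\alpha\le1\le\beta$ and $\Omega\ge0$ such that $\nu_-\le\kappa_0\le\nu_+$ and $\alpha I\preceq A(x)\preceq\beta I$. For every interior node there is a symmetric matrix $A_i$ with $\alpha I\preceq A_i\preceq\beta I$ and $\|A(x)-A_i\|_2\le\Omega h$ on $\operatorname{supp}\phi_i$.

The integrals in (2.2) may be replaced by a positive elementwise rule that is exact for products of gradients. The bounds are then needed only at its points, and norms of gradients and fluxes in the proof of Proposition 3.1 are read as quadrature sums. In this form, Assumption 2.1 contains the coefficient hypotheses of the uniform bound in [15].

Throughout, $c$ and $C$ are positive constants depending only on $\mathcal D$, $\nu_\pm$ and the regularity constants of the mesh. The symbol $\simeq$ denotes two-sided bounds with such constants, and $|\cdot|$ is the Euclidean norm. We use the standard estimates

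$$
M\simeq M_L\simeq h^dI,\qquad ch^dI\preceq K_0\preceq Ch^{d-2}I,\qquad n_h\simeq h^{-d}.\tag{2.3}
$$

They imply $C_D\preceq CH_0$, so $P_W\simeq H_0$ for $\gamma>1$. We therefore assume $0<\gamma\le1$.

### 2.2. Sample-wise schemes

**Definition 2.2.** A linear map on $\mathbb R^N$ is a *sample-wise scheme with $T$ transforms* if it can be evaluated as follows. Starting from the nodal vectors $v_1,\dots,v_{n_h}\in\mathbb R^{n_P}$ of the input, form

$$
v_{n_h+t}=V_\xi^\top W_\xi\sum_{i<n_h+t}C_{ti}V_\xi v_i,\qquad t=1,\dots,T,\tag{2.4}
$$

and return $n_h$ scalar linear combinations of $v_1,\dots,v_{n_h+T}$. Each $C_{ti}$ is diagonal, and its entries $k$ and $k'$ agree whenever $D_k=D_{k'}$ and $\kappa(\cdot,\xi_k)=\kappa(\cdot,\xi_{k'})$. Subject to this, all coefficients may depend arbitrarily on the problem, but not on the input vector.

Thus a scheme treats quadrature points with identical data alike, and it pays only for returning to the polynomial space. Every matrix $I\otimes X$, including $P_k^{-1}$ from [15], has $T=0$. Each of the following has $T=n_h$:

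- multiplication by $C_D$;
- multiplication by $\mathcal K$, if the rule integrates $\kappa\psi\psi^\top$ exactly;
- exact solution of the deterministic Newton systems at all quadrature points, followed by projection.

The class is closed under sums and products, and the counts add. It therefore contains fixed polynomial iterations and multigrid cycles built from these operations. It does not allow the factorization of matrices that couple the stochastic modes, such as the Woodbury matrix.

## 3. The mean-based reference operator

### 3.1. Uniform bounds on general meshes

We first extend the estimate of [15] to our setting. It is a norm equivalence in the sense of [8]. We use the nodal multiplication operator of [15], but estimate the transposed product. This also removes the factors $3$ in front of $\beta$ and $1/\alpha$ in [15].

**Proposition 3.1.** *Under Assumption 2.1,*

$$
\theta_-P_W\preceq J\preceq\theta_+P_W,\qquad
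\theta_-=\frac{\alpha^2}{(1+C\Omega/\alpha)^2},\quad\theta_+=(\beta+C\Omega)^2.
$$

*Proof.* Write $\|\cdot\|$ for the $L^2(\mathcal D)$ norm, and let $\mathsf Dv=\sum_iA_iv_i\phi_i$. We have

$$
A\nabla v-\nabla(\mathsf Dv)=\sum_i(A-A_i)v_i\nabla\phi_i^\top .
$$

Since $\|\nabla\phi_i\|^2\le Ch^{d-2}$ and the supports have bounded overlap,

$$
\|A\nabla v-\nabla(\mathsf Dv)\|\le C\Omega h^{d/2}|v|.\tag{3.1}
$$

For two interior nodes of one element, $\|A_i-A_{i'}\|_2\le2\Omega h$ and $\|A_i^{-1}-A_{i'}^{-1}\|_2\le2\Omega h/\alpha^2$. Comparing with a constant matrix on each element gives

$$
\|\mathsf Dv\|\le(\beta+C\Omega h)\|v\|,\qquad
\|\mathsf D^{-1}v\|\le(\alpha^{-1}+C\Omega h\alpha^{-2})\|v\|.
$$

The function $e=\overline{\mathcal K}^{-1}\mathcal Kv-\mathsf Dv$ satisfies

$$
\int\kappa_0|\nabla e|^2=\int\kappa_0\,(A\nabla v-\nabla(\mathsf Dv)):\nabla e.
$$

By (3.1) and Poincaré's inequality, $\|e\|\le C\Omega\|v\|$. Similarly, with $w=\mathsf D^{-1}v$, the function $e'=\mathcal K^{-1}\overline{\mathcal K}v-w$ satisfies

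$$
\int\kappa_0\,(A\nabla e'):\nabla e'=\int\kappa_0\,(\nabla(\mathsf Dw)-A\nabla w):\nabla e',
$$

so $\|e'\|\le C\Omega\alpha^{-2}\|v\|$.

Hence $\overline{\mathcal K}^{-1}\mathcal K$ and its inverse have $\mathcal M$-norms at most $\theta_+^{1/2}$ and $\theta_-^{-1/2}$. Their transposes obey the same bounds in the $\mathcal M^{-1}$-norm, which means $\theta_-H_0\preceq H\preceq\theta_+H_0$. Now add $\gamma^{-1}C_D\succeq0$ and use $\theta_-\le1\le\theta_+$. ∎

### 3.2. A compactly supported multilevel frame

We assume no elliptic regularity, so $H_0$ need not be equivalent to a discrete $H^2$ norm. We therefore build the multilevel functions from $K_0$ itself.

**Lemma 3.2 (Frame).** *There are matrices $Z_j\in\mathbb R^{n_h\times n_j}$, $0\le j\le L$, with $2^L\simeq1/h$ and $n_j\le C2^{jd}$, such that*

$$
\sum_jZ_jZ_j^\top\simeq(K_0M^{-1}K_0)^{-1},\qquad
\sum_j16^jZ_jZ_j^\top\preceq C_ZM_L^{-1},\tag{3.2}
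$$

*where $1\le C_Z\le C$. The columns of $Z_j$ have supports of diameter at most $C2^{-j}$, and a ball of radius $\varrho$ meets at most $C(1+2^j\varrho)^d$ of these supports. All the $Z_j$ can be computed in $O(n_h/h)$ operations.*

*Proof.* By (2.3), we may choose $C_0$ and $L\ge0$, with $2^L\simeq1/h$, so that $\widehat K=K_0/(C_0h^{d-2})$ has its spectrum in $[4^{-L},1]$. Put $r_j=2^{L-j}$.

*Filters.* The Fejér kernel

$$
\omega_j(\sin^2\vartheta)=\Bigl(\frac{\sin r_j\vartheta}{r_j\sin\vartheta}\Bigr)^2,\qquad0<\vartheta\le\pi/2,
$$

defines a polynomial $\omega_j(x)$ of degree $r_j-1$. Write $t_j=r_j^2x$. Then $0\le\omega_j\le\min\{1,1/t_j\}$. If $t_j\le1$, then $r_j\vartheta\le\pi/2$, and so $\omega_j\ge(2/\pi)^2$.

Set $g_j(x)=t_j\,\omega_j(x)^3$, so that $0\le g_j\le\min\{t_j,t_j^{-2}\}$. For $x\in[4^{-L},1]$, the numbers $t_j$ form a geometric progression of ratio $1/4$, and one of them lies in $(1/4,1]$. Therefore

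$$
\sum_jt_j^2g_j(x)^2\ge c_0:=4^{-4}(2/\pi)^{12},\qquad
\sum_jt_j^pg_j(x)^2\le3\quad(p=0,2,3).\tag{3.3}
$$

*Sampling.* Let $0<\delta\le1$. Partition the interior nodes by a Cartesian grid of cubes of side $\sigma=\delta r_jh$. Let the columns of $Q_j$ be the normalized indicator vectors of the nonempty classes. We claim that, with $C_1$ independent of $\delta$,

$$
0\le|v|^2-|Q_j^\top v|^2\le C_1\delta^2r_j^2\,v^\top\widehat Kv\qquad(v\in\mathbb R^{n_h}).\tag{3.4}
$$

If $\sigma<ch$ with $c$ small, every class is a single node and the middle expression vanishes. Otherwise, enlarge each cube $Q$ to the concentric cube $Q^*$ of side $\sigma+2h\le C\sigma$. Extend the finite element function $v$ by zero, and let $\bar v$ be its mean on $Q^*$. Elementwise norm equivalence and Poincaré's inequality give

$$
h^d\sum_{x_i\in Q}(v_i-\bar v)^2\le C\|v-\bar v\|_{L^2(Q^*)}^2\le C\sigma^2\|\nabla v\|_{L^2(Q^*)}^2.
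$$

Replacing $\bar v$ by the mean over the class can only decrease the left side. The cubes $Q^*$ have bounded overlap, so summation proves (3.4).

*The frame.* Fix $\delta=\min\{1,(c_0/(6C_1))^{1/2}\}$ and define

$$
Z_j=h^{2-d/2}r_j^2\,g_j(\widehat K)Q_j.
$$

Apply (3.4) to $v=g_j(\widehat K)f$, multiply by $r_j^4$, and sum over $j$. By (3.3) with $p=2,3$,

$$
\tfrac12c_0|\widehat K^{-1}f|^2\le h^{d-4}\sum_j|Z_j^\top f|^2\le3|\widehat K^{-1}f|^2.
$$

Since $K_0M^{-1}K_0\simeq h^{d-4}\widehat K^2$, this is the first part of (3.2). For the second part, use $16^jr_j^4=16^L$ and (3.3) with $p=0$:

$$
\sum_j16^jZ_jZ_j^\top\preceq3\cdot16^Lh^{4-d}I\preceq C_ZM_L^{-1}.
$$

The degree of $g_j$ is less than $3r_j$. Each column of $Z_j$ is thus supported within distance $3r_jh\le C2^{-j}$ of its cube, whose side is $\simeq2^{-j}$. This gives the bound on $n_j$ and the support properties. One column costs $O(r_j^{d+1})$ operations, and $\sum_j2^{jd}r_j^{d+1}\le Cn_h/h$. ∎

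## 4. A multilevel current-set preconditioner

### 4.1. A weighted Newton–Schulz recursion

This subsection is purely algebraic. Let $B=[B_0,\dots,B_L]$ be a real block matrix. Suppose that integers $s_j$, with $\bar s=\max_js_j\ge0$, and matrices $R_j\succeq0$ satisfy

$$
B_jB_j^\top\preceq4^{s_j}R_j,\qquad\sum_jR_j\preceq I.\tag{4.1}
$$

We approximate $(I+B^\top B)^{-1}$ while visiting block $j$ only about $2^{s_j}$ times.

Put $\tau=1/16$. For $s\ge0$, let $B_{(s)}$ be $B$ with the blocks $s_j<s$ replaced by zero, and define

$$
\Delta_s=2^{-s}I+\sum_{j:\,s_j\le s}2^{s_j-s}R_j,\qquad
\Sigma_s=2\tau\sum_{t=0}^{s-1}\Delta_t,\qquad
\Theta_s=\sum_{i=0}^{s+2}\Sigma_s^i.
$$

With $\mathcal A_s=B_{(s)}^\top\Theta_sB_{(s)}$, the recursion is

$$
X_{\bar s+1}=\tau4^{-\bar s-1}I,\qquad
X_s=4\,(X_{s+1}-X_{s+1}\mathcal A_sX_{s+1}),\quad s=\bar s,\dots,0.\tag{4.2}
$$

The weight $\Theta_s$ reserves room for the blocks that have not yet entered, in the directions in which they can act.

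**Lemma 4.1 (Recursion).** *Under (4.1), the matrix $X_s$ acts as $\tau4^{-s}I$ on the blocks with $s_j<s$, and*

$$
\tfrac1{20}(I+B^\top B)^{-1}\preceq X_0\preceq\tfrac{11}{10}(I+B^\top B)^{-1}.
$$

*Proof.* The matrices $X_s$ are symmetric. The first assertion follows by downward induction, because $\mathcal A_s$ vanishes on the blocks in question.

By (4.1), $\sum_{s\ge0}\Delta_s\preceq4I$. Hence $0\preceq\Sigma_s\preceq\frac12I$. For $0\le u\le\frac12$ and an integer $q\ge1$,

$$
0\le\Bigl(\sum_{i<q}u^i\Bigr)^{-1}-(1-u)=\frac{(1-u)u^q}{1-u^q}\le2^{-q}.
$$

Therefore

$$
I-\Sigma_s\preceq\Theta_s^{-1}\preceq I-\Sigma_s+2^{-s-3}I.\tag{4.3}
$$

We prove by downward induction that

$$
X_s\succ0,\qquad B_{(s)}X_sB_{(s)}^\top\preceq\Theta_s^{-1}.\tag{4.4}
$$

This holds for $s=\bar s+1$, since $B_{(\bar s+1)}=0$. Assume it for $s+1$, and put $\Gamma_s=B_{(s)}X_{s+1}B_{(s)}^\top$. The first assertion, (4.1) and (4.3) give

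$$
\begin{aligned}
\Gamma_s&=B_{(s+1)}X_{s+1}B_{(s+1)}^\top+\tau4^{-s-1}\sum_{s_j=s}B_jB_j^\top\\
&\preceq I-\Sigma_{s+1}+\tau2^{-s}I+\frac\tau4\sum_{s_j=s}R_j\\
&\preceq I-\Sigma_{s+1}+\tau\Delta_s
=I-\Sigma_s-\tau\Delta_s .
\end{aligned}
$$

Consequently

$$
\Theta_s^{-1}-\Gamma_s\succeq\tau\Delta_s\succ0.\tag{4.5}
$$

By the Woodbury identity, (4.2) can be written as

$$
X_s=4\bigl(X_{s+1}^{-1}+B_{(s)}^\top(\Theta_s^{-1}-\Gamma_s)^{-1}B_{(s)}\bigr)^{-1}\succ0.\tag{4.6}
$$

Moreover,

$$
B_{(s)}X_sB_{(s)}^\top=4(\Gamma_s-\Gamma_s\Theta_s\Gamma_s)
=\Theta_s^{-1}-(\Theta_s^{-1}-2\Gamma_s)\Theta_s(\Theta_s^{-1}-2\Gamma_s)\preceq\Theta_s^{-1}.
$$

This proves (4.4). Iterating (4.6) yields

$$
X_0^{-1}=16I+\sum_{s=0}^{\bar s}4^{-s-1}B_{(s)}^\top(\Theta_s^{-1}-\Gamma_s)^{-1}B_{(s)}.\tag{4.7}
$$

*Upper bound.* By (4.7), $X_0\preceq I/16$. Since $\Theta_0=I$, the first assertion and (4.4) give

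$$
BX_0B^\top\preceq I+\tau\sum_{s_j<0}4^{s_j}R_j\preceq\tfrac{65}{64}I.
$$

Hence $X_0^{1/2}(I+B^\top B)X_0^{1/2}\preceq(\frac1{16}+\frac{65}{64})I\preceq\frac{11}{10}I$.

*Lower bound.* Write $B_{(s)}x=Bx-\sum_{s_j<s}B_jx_j$. For every $y$, (4.1) and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
|y^\top B_{(s)}x|&\le|y|\,|Bx|+\sum_{s_j<s}2^{s_j}(y^\top R_jy)^{1/2}|x_j|\\
&\le(y^\top\Delta_sy)^{1/2}\Bigl(2^s|Bx|^2+\sum_{s_j<s}2^{s+s_j}|x_j|^2\Bigr)^{1/2}.
\end{aligned}
$$

The expression in the last parentheses therefore bounds $(B_{(s)}x)^\top\Delta_s^{-1}B_{(s)}x$. Inserting this and (4.5) into (4.7), we obtain

$$
x^\top X_0^{-1}x\le16|x|^2+4\sum_{s\ge0}\Bigl(2^{-s}|Bx|^2+\sum_{s_j<s}2^{s_j-s}|x_j|^2\Bigr)
\le20|x|^2+8|Bx|^2.\qquad∎
$$

### 4.2. Spectral bounds, cost and PCG convergence

Let $n\ge0$ be the least integer with $16^n\ge C_Z/\gamma$. For $0\le j\le L$ and $1\le k\le n_q$, put

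$$
s_j=2(n-j),\qquad B_{jk}=\gamma^{-1/2}D_kM_L^{1/2}Z_j,
$$

$$
B_j=\operatorname{diag}_k(B_{jk})\,(W_\xi^{1/2}V_\xi\otimes I_{n_j}),\qquad
R_j=4^{-s_j}\operatorname{diag}_k(B_{jk}B_{jk}^\top).
$$

The first inequality in (4.1) holds because $W_\xi^{1/2}V_\xi$ has orthonormal columns. The second holds because, by (3.2), the $k$th block of $\sum_jR_j$ is

$$
16^{-n}\gamma^{-1}D_kM_L^{1/2}\Bigl(\sum_j16^jZ_jZ_j^\top\Bigr)M_L^{1/2}D_k\preceq I.
$$

With $X_0$ from (4.2), define

$$
P_*^{-1}=\mathcal ZX_0\mathcal Z^\top,\qquad\mathcal Z=[I\otimes Z_0,\dots,I\otimes Z_L].
$$

Let $t_\xi=O(n_qn_P)$ be the cost of one product with $V_\xi$ and one with $V_\xi^\top W_\xi$. Any faster transform may be used. Put $\Lambda=\log(e/(h\gamma))$.

**Theorem 4.2 (Uniform matrix-free preconditioner).** *Let (2.1) and Assumption 2.1 hold. For every $\gamma\in(0,1]$ and every mask, $P_*$ is symmetric positive definite and has the following properties.*

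1. *The spectrum satisfies $\operatorname{spec}(P_*^{-1}J)\subset[c\,\theta_-,\,C\theta_+]$. This interval is independent of $h$, $\gamma$, the mask, the number of random variables, $n_P$ and $n_q$.*
2. *The map $P_*^{-1}$ is a sample-wise scheme with at most $C\,\Phi(h,\gamma)$ transforms.*
3. *One application takes $O\bigl(N\log(e/h)+\Phi\,(t_\xi+n_q\Lambda^d)\bigr)$ operations. The setup for a new mask takes $O(m\Lambda^{d+4})$ operations. The frame is computed once, in $O(n_h/h)$ operations.*

*Proof.* (1) Put $\mathcal R=\mathcal Z\mathcal Z^\top$. By (3.2), $\mathcal R^{-1}\simeq H_0$. Since $B^\top B=\gamma^{-1}\mathcal Z^\top C_D\mathcal Z$, we have

$$
(I+\gamma^{-1}\mathcal RC_D)\mathcal Z=\mathcal Z(I+B^\top B).
$$

It follows that

$$
\mathcal Z(I+B^\top B)^{-1}\mathcal Z^\top=(\mathcal R^{-1}+\gamma^{-1}C_D)^{-1}\simeq P_W^{-1}.
$$

Lemma 4.1 gives $P_*\simeq P_W$, and Proposition 3.1 proves the claim.

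(2) The matrix $\Theta_s$ is block diagonal in $k$. Its block $\Theta_{sk}$ depends on $k$ only through $D_k$. To apply $\mathcal A_s$, evaluate the $\sum_{s_j\ge s}n_j$ retained polynomials at the quadrature points, multiply at point $k$ by

$$
\mathcal A_{sk}=\bigl(B_{ik}^\top\Theta_{sk}B_{jk}\bigr)_{s_i,s_j\ge s},
$$

and project back. This has the form (2.4), with $\sum_{s_j\ge s}n_j$ transforms. All other steps are scalar linear combinations.

One application of $X_s$ calls $X_{s+1}$ twice and $\mathcal A_s$ once. Thus $X_0$ calls $\mathcal A_s$ exactly $2^s$ times, and

$$
T=\sum_{s=0}^{2n}2^s\sum_{s_j\ge s}n_j
\le2\sum_{j\le\min\{n,L\}}2^{s_j}n_j
\le C4^n\sum_{j\le\min\{n,L\}}2^{(d-2)j}.
$$

Since $4^n\simeq\gamma^{-1/2}$ and $2^{-\min\{n,L\}}\simeq\ell$, this is at most $C\Phi$.

(3) Each row of $Z_j$ has $O(1)$ nonzeros, so $\mathcal Z$ and $\mathcal Z^\top$ cost $O(N\log(e/h))$. By Lemma 4.1, a recursive call to $X_s$ need only receive the blocks with $s_j\ge s$. The vector updates thus cost $O(n_PT)$, and $n_P\le n_q$ by (2.1).

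Fix a stage $s$, and let $l$ be the finest level with $s_l\ge s$. The matrix $\Sigma_s$ involves only $I$ and the $R_j$ with $j>l$. Hence $\Theta_{sk}$ couples only nodes at distance at most $C(s+2)2^{-l}$. By Lemma 3.2, a column of level $j\le l$ interacts in $\mathcal A_{sk}$ with at most

$$
C\sum_{i\le j}\bigl(1+(s+2)2^{i-l}\bigr)^d\le C\Lambda^d
$$

columns of levels $i\le j$. By symmetry, $\mathcal A_{sk}$ has at most $C\Lambda^d\sum_{j\le l}n_j$ nonzeros. Together with (2), this gives the cost of an application.

To assemble $\mathcal A_{sk}$, apply $\Theta_{sk}$ to each column of each $B_{jk}$, $j\le l$, by Horner's rule. The iterates are supported on $O(\Lambda^d2^{(L-j)d})$ nodes. There are $O(\Lambda)$ products with the $k$th block of $\Sigma_s$. Each costs $O(\Lambda)$ per node when the $R_i$ are kept in factored form, and so does the final product with the matrices $B_{ik}^\top$. This amounts to $O(n_h\Lambda^{d+2})$ operations per level, stage and quadrature point. There are $O(\Lambda^2)$ pairs of a level and a stage, which gives the setup cost. ∎

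The standard convergence estimate for preconditioned conjugate gradients (PCG) now gives the following.

**Corollary 4.3 (PCG consequence).** *In exact arithmetic, PCG with $P_*$ reduces the $J$-norm of the error by a factor $\varepsilon\in(0,1)$ in $O(\sqrt{\theta_+/\theta_-}\,\log(2/\varepsilon))$ iterations. The active-set term and the preconditioner together use $O(n_h+\Phi)$ transforms per iteration.*

## 5. Lower bounds and optimality

### 5.1. Two auxiliary results

Fejér's classical inequality says that a nonnegative trigonometric polynomial of degree $T$ is at most $T+1$ times its mean. We need a matrix version in which the degree is replaced by the rank of a block Hankel matrix, the McMillan degree of realization theory.

We use the matrix Fejér–Riesz theorem [21]: a matrix Laurent polynomial that is positive definite on the unit circle equals $Y(z)^*Y(z)$ there, for some matrix polynomial $Y$ that is invertible on the closed unit disk.

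**Lemma 5.1 (Matrix Fejér inequality).** *Let $F(z)=\sum_jF_jz^j$ be a $q\times q$ Laurent polynomial that is positive definite for $|z|=1$. If the block Hankel matrix $(F_{i+j-1})_{i,j\ge1}$ has rank at most $T$, then*

$$
\operatorname{tr}\bigl(F_0^{-1}F(1)\bigr)\le q+T.
$$

*Proof.* After a congruence we may assume $F_0=I$. Write $F=Y^*Y$ as above. On the circle, $(Y^*)^{-1}=\sum_{k\ge0}U_kz^{-k}$ for some matrices $U_k$. The identity $Y=(Y^*)^{-1}F$ gives $Y_j=\sum_{k\ge0}U_kF_{j+k}$. Hence $(Y_{i+j-1})_{i,j\ge1}$ also has rank at most $T$.

Let $\mathsf Sf=(f-f(0))/z$ be the backward shift on $\mathbb C^q$-valued polynomials, and put

$$
\mathcal V=\operatorname{span}\{\mathsf S^j(Ye):j\ge0,\ e\in\mathbb C^q\}.
$$

For $j\ge1$, the coefficient sequence of $\mathsf S^j(Ye)$ lies in the column space of the Hankel matrix of $Y$. Thus $\dim\mathcal V\le q+T$.

Because $F_0=I$, the columns of $Y$ are orthonormal for normalized arc length. Extend them to an orthonormal basis $(f_i)$ of $\mathcal V$. For $k\ge1$, the $k$th Fourier coefficient of $\sum_i|f_i(z)|^2$ is

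$$
\sum_i\langle z^{-k}f_i,f_i\rangle=\sum_i\langle\mathsf S^kf_i,f_i\rangle=\operatorname{tr}(\mathsf S^k|_{\mathcal V})=0,
$$

since $\mathsf S$ maps $\mathcal V$ into itself and is nilpotent there. The real function $\sum_i|f_i|^2$ is therefore constant on the circle and equals $\dim\mathcal V$. Keeping only the first $q$ terms at $z=1$ proves the claim. ∎

Our hard instance has one random variable, uniform on $[-1,1]$, and the mask

$$
D_k=I\ \text{ if }\xi_k>0,\qquad D_k=0\ \text{ otherwise}.\tag{5.1}
$$

This is the mask of the adjoint with nodal values $\gamma(a+(b-a)\xi/2)$. It gives $C_D=G\otimes M_L$, where

$$
G=\sum_{\xi_k>0}w_k\psi(\xi_k)\psi(\xi_k)^\top.
$$

**Lemma 5.2.** *For each $P\ge1$ one can choose a Gauss–Legendre rule satisfying (2.1) so that $\operatorname{dist}(x,\operatorname{spec}G)\to0$ as $P\to\infty$, for every $x\in(0,1)$.*

*Proof.* We use two facts about a strongly convergent sequence of uniformly bounded self-adjoint operators [20, Theorem VIII.24]. First, every spectral point of the limit is a limit of spectral points of the sequence. Second, the spectral projections for an open interval converge strongly if its endpoints are not eigenvalues of the limit.

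In the orthonormal Legendre basis, multiplication by $\xi$ is a Jacobi matrix with zero diagonal and off-diagonal entries $k/\sqrt{4k^2-1}\to1/2$. Give the polynomial of degree $k$ the index $P-k$, and extend the matrix by zero to $\ell^2(\mathbb Z)$. As $P\to\infty$, these operators converge strongly to the Laurent operator with symbol $\cos\vartheta$, which has no eigenvalues. Their spectral projections for $(0,2)$ therefore converge strongly.

Compress these projections to the indices $\ge0$. The result is $G^{(P)}\oplus0$, where $G^{(P)}=\mathbb E[1_{\xi>0}\psi\psi^\top]$ up to a reordering. It converges strongly to the Toeplitz operator with symbol $1_{\cos\vartheta>0}$. By the Hartman–Wintner theorem [11], the spectrum of a Toeplitz operator with bounded real symbol is the interval between its essential infimum and supremum, here $[0,1]$. This proves the assertion for $G^{(P)}$.

Finally, Gauss–Legendre quadrature converges for Riemann integrable functions [23, Section 15.2]. Choose $n_q\ge P+1$ so large that $\|G-G^{(P)}\|_2\le1/P$. ∎

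### 5.2. The minimal number of transforms

Let $\mu_1\le\dots\le\mu_{n_h}$ be the eigenvalues of the pencil $(K_0M^{-1}K_0,\,M_L)$. The condition number of a preconditioned matrix means the ratio of its extreme eigenvalues.

**Theorem 5.3 (Lower bound).** *Fix the mesh, $\kappa=\kappa_0$, $\gamma>0$ and $\chi\ge1$. Use the mask (5.1) and the rules of Lemma 5.2. For all sufficiently large $P$, every symmetric positive definite sample-wise scheme $\mathcal X$ with $\operatorname{cond}(\mathcal XJ)\le\chi$ uses*

$$
T\ \ge\ \sum_{i=1}^{n_h}\Bigl(\frac1\chi\sqrt{1+\frac1{\gamma\mu_i}}-1\Bigr)_+\tag{5.2}
$$

*transforms.*

*Proof.* Only finitely many integers $T\ge0$ violate (5.2). It therefore suffices to prove (5.2) for any fixed $T$ that is achieved for infinitely many $P$. Scale the schemes so that $J^{-1}\preceq\mathcal X\preceq\chi J^{-1}$. Here

$$
J=I\otimes K_0M^{-1}K_0+\gamma^{-1}G\otimes M_L.
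$$

*Step 1: the symbol of a scheme.* There are only two kinds of quadrature points. By (2.1), every matrix $V_\xi^\top W_\xi C_{ti}V_\xi$ equals $a_{ti}I+b_{ti}G$ for some scalars $a_{ti},b_{ti}$. Put $u_t=G\sum_ib_{ti}v_i$. By induction, $v_{n_h+t}$ is a scalar combination of the inputs and $u_1,\dots,u_t$.

Let $Ge=xe$ and take the input $e\otimes f$. Then $u_t=\hat u_te$, where

$$
\hat u=x(\mathsf Bf+\mathsf N\hat u).
$$

Here $\mathsf B\in\mathbb R^{T\times n_h}$, and $\mathsf N\in\mathbb R^{T\times T}$ is strictly lower triangular. Consequently $\mathcal X(e\otimes f)=e\otimes X(x)f$, where

$$
X(x)=\mathsf E+x\,\mathsf C(I-x\mathsf N)^{-1}\mathsf B
$$

and the matrices $\mathsf B,\mathsf C,\mathsf E,\mathsf N$ do not depend on $x$. This is a polynomial of degree at most $T$. At each eigenvalue $x$ of $G$ it is symmetric and satisfies

$$
J(x)^{-1}\preceq X(x)\preceq\chi J(x)^{-1},\qquad J(x)=K_0M^{-1}K_0+\frac x\gamma M_L.\tag{5.3}
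$$

*Step 2: its Hankel rank.* Substitute $x=\sin^2(\vartheta/2)$. For small real $s$, the Poisson kernel expansion gives

$$
\frac1{1-sx}=\frac1{\sqrt{1-s}}\sum_{j\in\mathbb Z}r(s)^{|j|}e^{\mathrm ij\vartheta},\qquad
r(s)=\frac{\sqrt{1-s}-1}{\sqrt{1-s}+1}.
$$

For $j\ge1$, the $j$th Fourier coefficient of $x/(1-sx)$ is therefore $g(s)r(s)^{j-1}$, where $g(s)=r(s)/(s\sqrt{1-s})$ is analytic at $0$.

This is an identity of power series in $s$, so we may substitute the nilpotent matrix $\mathsf N$. The $j$th Fourier coefficient of $X(\sin^2(\vartheta/2))$ is thus

$$
\mathsf C\,g(\mathsf N)\,r(\mathsf N)^{j-1}\mathsf B\qquad(j\ge1).
$$

The associated block Hankel matrix factors through $\mathbb R^T$, and hence has rank at most $T$.

*Step 3: passage to the limit.* Fix $T+1$ distinct points of $(0,1)$. By Lemma 5.2, they are limits of eigenvalues of $G$. By (5.3) and Lagrange interpolation, the coefficients of $X$ stay bounded as $P\to\infty$.

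Pass to a convergent subsequence, and call the limit $X$ again. By Lemma 5.2 and continuity, it is symmetric and satisfies (5.3) on all of $[0,1]$. The rank bound of Step 2 is a closed condition on a matrix of fixed size, so it persists.

*Step 4: the trace inequality.* By a congruence we may assume $J(x)=\operatorname{diag}(\mu_i+x/\gamma)$. For $1\le q\le n_h$, let $F(e^{\mathrm i\vartheta})$ be the leading $q\times q$ block of $X(\sin^2(\vartheta/2))$. Neither operation increases the Hankel rank. We have

$$
\frac1{2\pi}\int_0^{2\pi}\frac{d\vartheta}{\mu+\gamma^{-1}\sin^2(\vartheta/2)}=\frac1{\sqrt{\mu(\mu+1/\gamma)}}.
$$

Thus (5.3) yields

$$
F(1)\succeq\operatorname{diag}(1/\mu_i),\qquad
F_0^{-1}\succeq\chi^{-1}\operatorname{diag}\bigl(\sqrt{\mu_i(\mu_i+1/\gamma)}\bigr).
$$

Lemma 5.1 now gives

$$
q+T\ge\frac1\chi\sum_{i\le q}\sqrt{1+\frac1{\gamma\mu_i}}.
$$

Take for $q$ the number of positive terms in (5.2). If there are none, the claim is trivial. ∎

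In particular, no scheme with $T=0$ is uniform in both $\gamma$ and $P$. This applies to $P_k$ from [15].

Fix the mesh, $\kappa_0$ and the constants in Assumption 2.1. Let $T_*(h,\gamma,\chi)$ be the least $T$ with the following property: for every admissible coefficient, stochastic space, quadrature rule and mask, some symmetric positive definite sample-wise scheme with at most $T$ transforms achieves condition number at most $\chi$.

**Corollary 5.4 (Optimality).** *For every $\chi\ge C\theta_+/\theta_-$ there are $c_\chi,\gamma_\chi>0$, independent of $h$, such that*

$$
c_\chi\,\Phi(h,\gamma)\le T_*(h,\gamma,\chi)\le C\,\Phi(h,\gamma)\qquad(0<\gamma\le\gamma_\chi).
$$

*Hence, in this range, $T_*=O(n_h)$ holds along a family of problems if and only if*

$$
\gamma\gtrsim h^2\ \ (d=1),\qquad\gamma\gtrsim h^4\log^2(e/h)\ \ (d=2),\qquad\gamma\gtrsim h^4\ \ (d=3).
$$

*Proof.* The upper bound is Theorem 4.2. For the lower bound, the instance of Theorem 5.3 is admissible, because it has $A\equiv I$.

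We claim that $\lambda_i(K_0)\le Ch^di^{2/d}$ for $i\le n_h$. Divide a fixed cube inside $\mathcal D$ into $\lceil i^{1/d}\rceil^d$ equal subcubes, of side $\sigma\simeq i^{-1/d}$. If $\sigma<16h$, the claim follows from (2.3).

Otherwise, take in each subcube a function with Lipschitz constant $C/\sigma$ that equals one on the concentric cube of side $\sigma/4$ and vanishes outside that of side $\sigma/2$. The nodal interpolants have disjoint supports and Rayleigh quotients $v^\top K_0v/v^\top Mv\le C\sigma^{-2}$. The min-max principle proves the claim.

By (2.3), $\mu_i\simeq h^{-2d}\lambda_i(K_0)^2$, so $\mu_i^{-1/2}\ge c_1i^{-2/d}$. Put

$$
q=\min\Bigl\{n_h,\ \bigl\lfloor\bigl(c_1/(2\chi\sqrt\gamma)\bigr)^{d/2}\bigr\rfloor\Bigr\}.
$$

For $\gamma\le\gamma_\chi$ we have $q\ge\max\{1,c'_\chi\ell^{-d}\}$, and (5.2) gives

$$
T_*\ge\frac{c_1}{2\chi\sqrt\gamma}\sum_{i\le q}i^{-2/d}.
$$

The sum is at least a constant times $1$, $\log(1+q)$ or $q^{1/3}$ for $d=1,2,3$, respectively. This proves the lower bound. The thresholds follow by comparing (1.1) with $n_h\simeq h^{-d}$. ∎

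## 6. Conclusions

The uniform spectral bound of [15] can be attained without a Woodbury solve, and without any other linear solve. The preconditioner $P_*$ does so on general quasi-uniform meshes, for rough mean coefficients and arbitrary active sets. Its number of stochastic transforms has the smallest possible order among sample-wise schemes in dimensions one, two and three.

The lower bound concerns fixed linear schemes and estimates that are uniform in the polynomial degree. It does not cover factorizations across the stochastic modes, which may be preferable when $n_P$ is small. Our analysis assumes exact arithmetic, the constants and the logarithmic factors in the setup have not been optimized, and we report no numerical experiments. Implementing the method and bounding the number of Newton steps for small $\gamma$ remain for future work.
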